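\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{H\"older's Inequality gives a Short Proof that EM is Sample-Optimal\\ for Well-Separated Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixtures of $k$ spherical Gaussians in $\R^d$ with unknown weights, means and variances. Kwon and Caramanis (2020) proved that the Expectation-Maximization (EM) algorithm converges locally under separation of order $\sqrt{\log k}$. They deduced that $\tilde O(kd/\epsilon^2)$ samples determine the parameters of a balanced mixture to accuracy $\epsilon\le 1/k$. We give short, self-contained proofs of their population, finite-sample and learnability theorems in full generality. The analysis of EM rests on a single application of H\"older's inequality, which bounds whatever one component contributes to the update of another by a moment of the receiving component. The initialization rests on comparing a set with two of its translates. The simpler argument also removes the ratio of the variances from the separation condition, and an inverse-polynomial term from the failure probability.
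\end{abstract}

\section{Introduction}

A spherical Gaussian mixture is a distribution $\G^*=\sum_{j=1}^k\pi_j^*\,\N(\mu_j^*,{\sigma_j^*}^2I_d)$ on $\R^d$, with $k\ge2$ components and positive weights. Given unlabeled samples from $\G^*$, we wish to recover every weight, mean and variance to accuracy $\epsilon$. Write $\pmin=\min_j\pi_j^*$. Even with labels this takes $\Omega(d/(\pmin\epsilon^2))$ samples. Without labels the cost depends on the distances between the means, and Regev and Vijayaraghavan \cite{RV} showed that the threshold for polynomial sample complexity lies at separation of order $\sqrt{\log k}$.

Kwon and Caramanis \cite{KC} showed that at this separation, and for small $\epsilon$, the missing labels cost only logarithmic factors. Their result consists of three theorems. First, population EM converges linearly from a large neighborhood of the truth. Second, so does EM with $\tilde O(d/(\pmin\epsilon^2))$ fresh samples per iteration. Third, $\tilde O(kd/\pmin^2)$ further samples remove the need for an initial guess.

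The proof in \cite{KC} is long, largely because the variances are unknown and unequal. It divides samples into good and bad events, distinguishes cases by the ratios of the variances, and bounds Gaussian moments conditioned on each bad event. These steps are carried out for the weights, the means and the variances in turn: once far from the truth, once near it, and once more for concentration.

\medskip
\noindent{\bf Main Contributions.} We prove all three theorems without these steps.
\begin{itemize}
\item We derive the convergence of population EM from one inequality (Lemma~\ref{lem:key}). A single estimate then covers all parameters and the whole initialization region of \cite{KC}. The separation needed is $C\sqrt{\log(1/\pmin)}$ standard deviations, whatever the ratio of the variances (Theorem~\ref{thm:pop}).
\item We show that the same inequality supplies the hypothesis of Bernstein's inequality. This gives the finite-sample theorem in a few lines, with no failure probability beyond the prescribed $\delta$ (Theorem~\ref{thm:fin}).
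\item We show that any $k$-component spherical mixture that fits the data on a simple class of sets is already a valid initializer. This gives the learnability theorem without sample compression, a $k$-means step or a separate variance estimator (Theorem~\ref{thm:learn}).
\end{itemize}
Beyond elementary facts, we import only Bernstein's inequality and textbook Vapnik--Chervonenkis (VC) bounds. Both are stated in Appendix~\ref{app:tech}.

\subsection{Prior Art}

\paragraph{Iterative Algorithms.}
Ma, Xu and Jordan \cite{MXJ} related the asymptotic rate of EM to the overlap between components. Balakrishnan, Wainwright and Yu \cite{BWY} developed the scheme of proving a population contraction and then controlling its sample perturbation. Yan, Yin and Sarkar \cite{YYS} and Zhao, Li and Sun \cite{ZLS} applied it to $k$ components at separation $\tilde\Omega(\sqrt{\min(k,d)})$.

The closest work to ours is \cite{KC}. We keep its error measure, its initialization region, its use of the truth as a fixed point, and its plan of running EM from a density estimate. Among later works, Segol and Nadler \cite{SN} treat known weights and identity covariances, where a responsibility can be bounded by a one-dimensional integral. They obtain better constants and a larger region. Bing, Kong and Li \cite{BKL} allow unknown weights and an unknown covariance shared by all components. Both papers bound derivatives of the EM map, and both also analyze EM without sample splitting, which we do not. Neither covers unequal variances, for which the proof in \cite{KC} is the only earlier one we know.

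\paragraph{Distribution Learning.}
The initializer in \cite{KC} uses the sample compression theorem of Ashtiani et al.\ \cite{ABH}. We use the minimum-distance method instead \cite{Yat,DL}. Ways of passing from closeness of mixtures to closeness of parameters appear in \cite{RV,KC}, in Zhang and Meil\u{a} \cite{ZM} for pairs of separated spherical mixtures, and in Nguyen et al.\ \cite{NLRH} for location mixtures. Zhou et al.\ \cite{ZXFD} use bounded test functions localized at the true centers for this purpose. Our test function adapts an idea from the low-dimensional case of \cite[Appendix D.2]{KC}, where a ball is compared with a translate of itself.

\paragraph{Other Related Work.}
Bounding a posterior probability by a power of a likelihood ratio is the classical device behind the Chernoff and Bhattacharyya bounds \cite{Che,Kai}. Changing measure by H\"older's inequality at the price of a R\'enyi divergence is also standard; see \cite{vEH} for these divergences and their Gaussian values. The view of the M-step as matching sufficient statistics is in \cite{DLR}. What we add is the combination of these devices in Lemma~\ref{lem:key}, and the observation that this lemma suffices for the whole analysis of EM.

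\subsection{A Roadmap and Proof Outline}

\paragraph{Population EM.}
The update of component $i$ is determined by averages $\E[w_ig]$, where $w_i$ is its responsibility and $g$ is a quadratic in the standardized coordinates of that component. On samples from another component $j$, the factor $w_i$ is usually small, but $g$ is large by an amount that depends on the distance, the variance ratio and the dimension. Weighing one against the other is what leads to the case analysis in \cite{KC}. We never compute a moment of $g$ under component $j$. Instead we bound the expectation of $w_i|g|$ under component $j$ by a small multiple of a norm of $g$ \emph{under component $i$}, and that norm is a universal constant.

\paragraph{Finite-Sample EM.}
The bound holds for every function $g$. Applied to the powers of a quadratic, it shows that the summands in the M-step are sub-exponential with variance $O(\pi_i^*)$.

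\paragraph{Initialization and Sample-Optimal Learning.}
A true component puts much more mass on a slab through its mean than on the two adjacent slabs. A much wider Gaussian never does so, wherever it is centered. Hence a mixture that fits the data has a narrow component near each true mean. This accounts for all $k$ of its components, and we can then compare the two mixtures one component at a time.

\section{Preliminaries and Notation}

Let $\theta=\{(\pi_i,\mu_i,\sigma_i):i\in[k]\}$ be an estimate, and let $\phi_i$ be the density of $\N(\mu_i,\sigma_i^2I_d)$. A star marks the corresponding object at the true parameter $\theta^*$. We use the same letter for a density and its measure. Expectations under $\G^*$ and $\phi_j^*$ are written $\E$ and $\E_j$, and
$\|g\|_{j,p}=(\E_j|g|^p)^{1/p}$.
One iteration of population EM maps $\theta$ to $\theta^+$ by
\begin{align*}
\text{(E-step)}:\quad& w_i(x)=\frac{\pi_i\phi_i(x)}{\sum_l\pi_l\phi_l(x)},\\
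\text{(M-step)}:\quad& \pi_i^+=\E[w_i],\qquad \mu_i^+=\frac{\E[w_iX]}{\E[w_i]},\qquad {\sigma_i^+}^2=\frac{\E[w_i\|X-\mu_i^+\|^2]}{d\,\E[w_i]}.
\end{align*}
Sample-splitting EM replaces $\E$ by the average $\hat\E$ over a fresh batch of samples in each iteration. In both cases $\theta^{(t)}$ is the $t$-th iterate.

The relative errors of $\theta$ are
\[
a_i=\frac{\pi_i}{\pi_i^*}-1,\qquad b_i=\frac{\mu_i-\mu_i^*}{\sigma_i^*},\qquad s_i=\frac{\sigma_i^2}{{\sigma_i^*}^2}-1.
\]
We set $D_i(\theta)=\max\{|a_i|,\|b_i\|,\sqrt d\,|s_i|\}$ and $D(\theta)=\max_iD_i(\theta)$. Let
\[
r_{ij}=\frac{\|\mu_i^*-\mu_j^*\|}{\sigma_i^*\vee\sigma_j^*},\qquad r_i=\min_{j\ne i}r_{ij},
\]
so that $r_{ii}=0$. We call $\G^*$ \emph{well separated} if
\begin{equation}\label{eq:sep}
r_{ij}\ge C\sqrt{\log(1/\pmin)}\qquad\text{for all }i\ne j,
\end{equation}
where $C$ is a sufficiently large universal constant. The initialization region is that of \cite{KC}:
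\[
\B=\bigl\{\theta:\ |a_i|\le1/2,\ \ \|b_i\|\le r_i/16,\ \ \sqrt d\,|s_i|\le1/2\ \text{ for all }i\bigr\}.
\]
Under \eqref{eq:sep} it contains every $\theta$ with $D(\theta)\le1/2$.

The theorems of \cite{KC} also involve an unspecified universal constant. They assume \eqref{eq:sep} with $1/\pmin$ replaced by $k\rho_\pi\rho_\sigma$ or by $\rho_\sigma/\pmin$, where $\rho_\pi=\max_{i,j}\pi_i^*/\pi_j^*$ and $\rho_\sigma=\max_{i,j}\sigma_i^*/\sigma_j^*$. Either assumption implies ours, because $k\rho_\pi\ge1/\pmin$ and $\rho_\sigma\ge1$.

The symbol $\lesssim$ hides universal constants that do not depend on $C$. Note that $2\le k\le1/\pmin$. Any $r\ge C\sqrt{\log(1/\pmin)}$ satisfies $1/\pmin\le e^{r^2/C^2}$ and $r\ge C\sqrt{\log2}$. So for fixed $K,p,c>0$ and $C$ large enough,
\begin{equation}\label{eq:absorb}
K\,(r/\pmin)^p\,e^{-cr^2}\le1\qquad\text{for all }r\ge C\sqrt{\log(1/\pmin)}.
\end{equation}

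\section{Convergence Analysis of the EM Algorithm}

We prove a one-step bound for population EM, and then add a sampling error to it.

\subsection{Analysis of Population EM}

The following statement contains the theorem of \cite[Section 3.1]{KC}.

\begin{theorem}\label{thm:pop}
Let $\G^*$ be well separated and let $\theta^{(0)}\in\B$. Then population EM satisfies $D(\theta^{(t)})\le4^{-t}$ for all $t\ge1$. In particular, for $\epsilon\in(0,1)$ and $T=\lceil\log_4(1/\epsilon)\rceil$, every $i\in[k]$ satisfies
\[
|\pi_i^{(T)}-\pi_i^*|\le\epsilon\pi_i^*,\qquad\|\mu_i^{(T)}-\mu_i^*\|\le\epsilon\sigma_i^*,\qquad|(\sigma_i^{(T)})^2-{\sigma_i^*}^2|\le\epsilon{\sigma_i^*}^2/\sqrt d.
\]
\end{theorem}

To treat the three kinds of parameters together, put $z_i=(x-\mu_i^*)/\sigma_i^*$ and
\[
\Psi_i(x)=\Bigl(1,\ z_i,\ \frac{\|z_i\|^2-d}{\sqrt{2d}}\Bigr)\in\R^{d+2},\qquad m_i=\frac{\E[w_i\Psi_i]}{\pi_i^*}.
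\]
The product of $w_i^*$ and the density of $\G^*$ is $\pi_i^*\phi_i^*$. Hence at $\theta=\theta^*$ the vector $m_i$ equals $m^*:=\E_i[\Psi_i]=(1,0,\dots,0)$, and in general
\begin{equation}\label{eq:fixed}
\pi_i^*(m_i-m^*)=\E[(w_i-w_i^*)\Psi_i].
\end{equation}
This vector controls the error after the M-step.

\begin{lemma}\label{lem:mstep}
If $\|m_i-m^*\|\le\eta\le1/4$, then $D_i(\theta^+)\le3\eta$. The same holds for the sample update, with $\hat m_i=\hat\E[w_i\Psi_i]/\pi_i^*$ in place of $m_i$.
\end{lemma}

We now state the main inequality. Its left side is an expectation under component $j$, while the norm on its right side is taken under component $i$.

\begin{lemma}\label{lem:key}
Let $\G^*$ be well separated and $\theta\in\B$. For all $i,j\in[k]$ and every measurable $g$,
\[
\E_j\bigl[w_i|g|\bigr]\le e^{-r_{ij}^2/256}\,\|g\|_{i,12}.
\]
\end{lemma}

If $i\ne l$, then every $j$ differs from $i$ or from $l$. So a product of two different responsibilities is small under the whole mixture.

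\begin{corollary}\label{cor:pair}
Let $\G^*$ be well separated, and let $w,w'$ be the responsibilities of any $\theta,\theta'\in\B$. For $i\ne l$ and measurable $g,h$,
\[
\E\bigl[w_iw_l'\,|gh|\bigr]\le e^{-(r_i\vee r_l)^2/512}\,\|g\|_{i,24}\,\|h\|_{l,24}.
\]
\end{corollary}

The difference $w_i-w_i^*$ in \eqref{eq:fixed} is a signed sum of such products, and this yields the contraction.

\begin{lemma}\label{lem:contract}
Let $\G^*$ be well separated and $\theta\in\B$. Then $\|m_i-m^*\|\le(D(\theta)\wedge1)/12$ for all $i$.
\end{lemma}

These four statements are proved in Appendix~\ref{app:pop}.

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
For $\theta\in\B$, Lemmas~\ref{lem:mstep} and~\ref{lem:contract} give $D(\theta^+)\le(D(\theta)\wedge1)/4$. In particular $\theta^+\in\B$, and the claim follows by induction.
\end{proof}

\subsection{Analysis of Finite-Sample EM}

\begin{theorem}\label{thm:fin}
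There is a universal constant $C'$ with the following property. Let $\G^*$ be well separated, $\theta^{(0)}\in\B$, $\epsilon,\delta\in(0,1]$, and let $T\ge\log_4(2/\epsilon)$ be an integer. If each batch has
\[
n\ge C'\,\frac{d+\log(kT/\delta)}{\pmin\,\epsilon^2}
\]
samples, then sample-splitting EM satisfies $D(\theta^{(T)})\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

This contains the theorem of \cite[Section 3.2]{KC}. There the numerator is $d\log^2(k^2T/\delta)$, the separation is multiplied by a constant $c>2$, and the failure probability has an extra term $T/(n^{c-2}k^{30})$. The only further ingredient is the next lemma, proved in Appendix~\ref{app:fin}.

\begin{lemma}\label{lem:conc}
In the setting of Theorem~\ref{thm:fin}, fix $\theta\in\B$. With probability at least $1-\delta/T$ over one batch, $\|\hat m_i-m_i\|\le\epsilon/12$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
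Condition on the first $t$ batches and suppose that $\theta^{(t)}\in\B$. The next batch is independent of $\theta^{(t)}$. By Lemmas~\ref{lem:contract}, \ref{lem:conc} and~\ref{lem:mstep}, with probability at least $1-\delta/T$,
\[
D(\theta^{(t+1)})\le\frac{(D(\theta^{(t)})\wedge1)+\epsilon}{4}\le\frac12,
\]
and then $\theta^{(t+1)}\in\B$. So with probability at least $1-\delta$ this recursion holds for all $t<T$. It gives $D(\theta^{(T)})\le4^{-T}+\epsilon/3\le\epsilon$.
\end{proof}

\section{Sample-Optimal Learning with the EM Algorithm}\label{sec:learn}

We now dispense with the initial guess.

\begin{theorem}\label{thm:learn}
Let $\epsilon,\delta\in(0,1]$ and $T=\lceil\log_4(2/\epsilon)\rceil$. There is a (computationally inefficient) algorithm which, given $k$ and
\[
O\Bigl(\frac{kd\log k+\log(1/\delta)}{\pmin^2}+T\,\frac{d+\log(kT/\delta)}{\pmin\,\epsilon^2}\Bigr)
\]
samples from any well-separated $\G^*$, returns parameters with the following guarantee. With probability at least $1-\delta$, after relabeling, every $i\in[k]$ satisfies
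\[
|\pi_i-\pi_i^*|\le\epsilon\pi_i^*,\qquad\|\mu_i-\mu_i^*\|\le\epsilon\sigma_i^*,\qquad|\sigma_i-\sigma_i^*|\le\epsilon\sigma_i^*/\sqrt d.
\]
\end{theorem}

When $\delta$ is inverse polynomial in the sample size, the bound is $\tilde O(d\pmin^{-1}\epsilon^{-2}\vee kd\pmin^{-2})$. This is the theorem of \cite[Section 4]{KC}; for $\epsilon>1$, run the algorithm with $\epsilon=1$. For $\pmin\asymp1/k$ and $\epsilon\le1/k$ the bound is $\tilde O(kd/\epsilon^2)$.

\subsection{Initialization by Fitting the Empirical Measure}

Call a set \emph{basic} if it has the form $\{x:q_0+\ip{q_1}{x}+q_2\|x\|^2\ge0\}$. Closed halfspaces and $\R^d$ itself are basic. Let $\A$ be the class of intersections of at most $2k+2$ basic sets, and write
\[
\|P-P'\|_\A=\sup_{A\in\A}|P(A)-P'(A)|.
\]

\begin{lemma}\label{lem:init}
Let $\G^*$ be well separated, and let $\G$ be any mixture of $k$ spherical Gaussians, with parameter $\theta$. If $\|\G-\G^*\|_\A\le\pmin/1000$, then $D(\theta)\le1/2$ after relabeling the components of $\G$.
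\end{lemma}

The proof is in Appendix~\ref{app:init}. The corresponding lemma of \cite{KC} locates only the means, and too coarsely for EM, so an intermediate algorithm is needed there. Lemma~\ref{lem:init} places all the parameters in $\B$ at once.

\subsection{The Algorithm for Theorem~\ref{thm:learn}}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $\hat\G$ be the empirical measure of $n_0$ samples. By Fact~\ref{fact:vc}, the class $\A$ has VC dimension $O(kd\log k)$, and for a universal $K$, with probability at least $1-\delta/2$,
\[
\|\hat\G-\G^*\|_\A\le\Delta:=K\sqrt{\frac{kd\log k+\log(2/\delta)}{n_0}}.
\]
The algorithm has two steps.
\begin{enumerate}
\item Go through the mixtures of $k$ spherical Gaussians with rational parameters in a fixed order. Stop at the first $\G$ with $\|\G-\hat\G\|_\A\le2\Delta$.
\item Starting from $\G$, run $T$ iterations of sample-splitting EM on fresh samples.
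\end{enumerate}
On the event above the search stops, because rational mixtures approximate $\G^*$ arbitrarily well in total variation. Its output satisfies $\|\G-\G^*\|_\A\le3\Delta$. Choose $n_0$ so that $3\Delta\le\pmin/1000$; this accounts for the first term of the sample bound. By Lemma~\ref{lem:init}, EM starts in $\B$ after relabeling. Theorem~\ref{thm:fin}, applied with $\delta/2$, gives $D(\theta^{(T)})\le\epsilon$ and accounts for the second term. Finally, $|\sigma_i/\sigma_i^*-1|\le|s_i|$.
\end{proof}

\section{Conclusion}

Both the contraction of EM and its concentration follow from Lemma~\ref{lem:key}, which measures every error under the component being updated. Unequal variances then need no separate treatment, and their ratio drops out of the hypotheses. We have not optimized the constant $C$. As in \cite{KC}, our analysis uses sample splitting and our initializer is not efficient.

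\appendix

\section{Useful Technical Lemmas}\label{app:tech}

We record two standard Gaussian computations and the two results that we import.

\begin{lemma}[Gaussian integrals]\label{lem:gauss}
Let $\phi,\phi'$ be the densities of $\N(\mu,\sigma^2I_d)$ and $\N(\mu',{\sigma'}^2I_d)$. Put $b=(\mu'-\mu)/\sigma$ and $s={\sigma'}^2/\sigma^2-1$. Then
\begin{equation}\label{eq:bc}
\int\sqrt{\phi\phi'}\le\exp\Bigl(-\frac{ds^2}{4(2+s)^2}-\frac{\|b\|^2}{4(2+s)}\Bigr)\le\exp\Bigl(-\frac{\|\mu-\mu'\|^2}{4(\sigma^2+{\sigma'}^2)}\Bigr).
\end{equation}
If $\sqrt d\,|s|\le1/2$ and $\alpha\in\{-1,3/2\}$, then
\begin{equation}\label{eq:renyi}
\int\phi^\alpha(\phi')^{1-\alpha}\lesssim e^{2\|b\|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Whenever $1+\alpha s>0$, completing the square gives
\[
\int\phi^\alpha(\phi')^{1-\alpha}=\Bigl(\frac{(1+s)^\alpha}{1+\alpha s}\Bigr)^{d/2}\exp\Bigl(\frac{\alpha(\alpha-1)\|b\|^2}{2(1+\alpha s)}\Bigr).
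\]
For $\alpha=1/2$ the first factor equals $(1-s^2/(2+s)^2)^{d/4}$, and \eqref{eq:bc} follows. In \eqref{eq:renyi}, we have $1+\alpha s\ge1/2$ for $\alpha=-1$ and $1+\alpha s\ge1/4$ for $\alpha=3/2$. So the second factor is at most $e^{2\|b\|^2}$. The first is $e^{O(ds^2)}=O(1)$, because the linear terms of $\alpha\log(1+s)-\log(1+\alpha s)$ cancel.
\end{proof}

\begin{lemma}[Gaussian moments]\label{lem:mom}
For $u\in\R^{d+2}$ and $p\ge1$, we have $\|\ip{u}{\Psi_i}\|_{i,p}\lesssim p\|u\|$.
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to bound the $L^p$ norm of $\xi$, where $\xi$ is either standard normal or $(\chi_d^2-d)/\sqrt{2d}$. In both cases $\E e^{\lambda\xi}\le e^{\lambda^2}$ for $|\lambda|\le1/4$. Indeed, in the second case, with $y=\lambda\sqrt{2/d}$, the left side is $(e^{-y}/(1-y))^{d/2}\le e^{dy^2/2}$. Hence $\E|\xi|^p\le(4p)^p\,\E e^{|\xi|/4}\le3(4p)^p$.
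\end{proof}

\begin{fact}[Bernstein's inequality; {\cite[Theorem 2.10]{BLM}}]\label{fact:bern}
Let $Y_1,\dots,Y_n$ be independent copies of $Y$, and suppose that $\E|Y|^p\le\frac{p!}{2}\nu K^{p-2}$ for all integers $p\ge2$. For every $x>0$, with probability at least $1-e^{-x}$,
\[
\frac1n\sum_{t=1}^nY_t-\E Y\le\sqrt{2\nu x/n}+Kx/n.
\]
\end{fact}

\begin{fact}[VC bounds; {\cite[Chapters 2--4]{DL}, \cite[Lemma 3.2.3]{BEHW}}]\label{fact:vc}
The sets $\{q\ge0\}$, for $q$ in a $V$-dimensional vector space of functions, form a class of VC dimension at most $V$. The intersections of at most $N$ of these sets form a class $\A$ of VC dimension at most $V'=2VN\log_2(3N)$. If $\hat P$ is the empirical measure of $n$ independent samples from $P$, then with probability at least $1-\delta$,
\[
\|\hat P-P\|_\A\lesssim\sqrt{(V'+\log(1/\delta))/n}.
\]
\end{fact}

\section{Proofs for Population EM}\label{app:pop}

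\subsection{Proof of Lemma~\ref{lem:mstep}}

Write $m_i=(y_0,y_1,y_2)\in\R\times\R^d\times\R$. In the coordinates $z_i$, the M-step reads
\[
a_i^+=y_0-1,\qquad b_i^+=\frac{y_1}{y_0},\qquad\sqrt d\,s_i^+=\sqrt2\,\frac{y_2}{y_0}-\frac{\|b_i^+\|^2}{\sqrt d}.
\]
Since $y_0\ge3/4$, these have size at most $\eta$, $4\eta/3$ and $4\sqrt2\,\eta/3+16\eta^2/9$ respectively. Each is at most $3\eta$. The same identities hold with $\hat\E$ in place of $\E$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

For $j=i$ the claim follows from $w_i\le1$. Let $j\ne i$ and $r=r_{ij}$. In $\B$ we have $\pi_i/\pi_j\le3/\pmin$, so
\[
w_i\le\min\Bigl\{1,\frac{\pi_i\phi_i}{\pi_j\phi_j}\Bigr\}\le\Bigl(\frac3{\pmin}\Bigr)^{1/4}\Bigl(\frac{\phi_i}{\phi_j}\Bigr)^{1/4}.
\]
Comparing the powers of each density verifies the identity
\begin{equation}\label{eq:factor}
\phi_j^*\Bigl(\frac{\phi_i}{\phi_j}\Bigr)^{1/4}|g|
=\Bigl(\frac{(\phi_j^*)^{3/2}}{\phi_j^{1/2}}\Bigr)^{2/3}
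\Bigl(\sqrt{\phi_j\phi_i}\Bigr)^{1/6}
\Bigl(\frac{\phi_i^2}{\phi_i^*}\Bigr)^{1/12}
\Bigl(\phi_i^*|g|^{12}\Bigr)^{1/12}.
\end{equation}
The four brackets follow the chain $\phi_j^*\to\phi_j\to\phi_i\to\phi_i^*$, and their outer exponents sum to one.

Since $\|b_i\|,\|b_j\|\le r/16$, inequality \eqref{eq:renyi} shows that the first and third brackets have integrals $\lesssim e^{r^2/128}$. Next, with $\bar\sigma=\sigma_i^*\vee\sigma_j^*$, we have $\|\mu_i-\mu_j\|\ge\frac78r\bar\sigma$ and $\sigma_i^2+\sigma_j^2\le3\bar\sigma^2$. By \eqref{eq:bc}, the second bracket has integral at most $e^{-49r^2/768}\le e^{-r^2/16}$. H\"older's inequality applied to \eqref{eq:factor} therefore gives
\begin{align*}
\E_j\bigl[w_i|g|\bigr]&\lesssim\pmin^{-1/4}\exp\Bigl(\Bigl(\frac23+\frac1{12}\Bigr)\frac{r^2}{128}-\frac16\cdot\frac{r^2}{16}\Bigr)\|g\|_{i,12}\\
&=\pmin^{-1/4}e^{-r^2/1536}\cdot e^{-r^2/256}\,\|g\|_{i,12}.
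\end{align*}
By \eqref{eq:absorb}, the factor $e^{-r^2/1536}$ absorbs both $\pmin^{-1/4}$ and the implied constant. \qed

\subsection{Proof of Corollary~\ref{cor:pair}}

Fix $j$. Responsibilities lie in $[0,1]$, so Cauchy--Schwarz and Lemma~\ref{lem:key} give
\[
\E_j\bigl[w_iw_l'|gh|\bigr]\le\E_j[w_ig^2]^{1/2}\,\E_j[w_l'h^2]^{1/2}\le e^{-(r_{ij}^2+r_{lj}^2)/512}\,\|g\|_{i,24}\|h\|_{l,24}.
\]
If $j\notin\{i,l\}$, then $r_{ij}\ge r_i$ and $r_{lj}\ge r_l$. Otherwise one of $r_{ij},r_{lj}$ equals $r_{il}\ge r_i\vee r_l$. In both cases $r_{ij}^2+r_{lj}^2\ge(r_i\vee r_l)^2$. Now average over $j$ with weights $\pi_j^*$. \qed

\subsection{Proof of Lemma~\ref{lem:contract}}

Write $D=D(\theta)$ and $h_l=\log\bigl(\pi_l\phi_l/(\pi_l^*\phi_l^*)\bigr)$. Explicitly,
\[
h_l=\log(1+a_l)+\frac{s_l(\|z_l\|^2-d)+2\ip{b_l}{z_l}-\|b_l\|^2}{2(1+s_l)}+\frac d2\Bigl(\frac{s_l}{1+s_l}-\log(1+s_l)\Bigr).
\]
In $\B$ we have $|a_l|,|s_l|\le1/2$, so the first term is $O(|a_l|)$ and the last is $O(ds_l^2)$. Also $D_l\le r_l$ and $r_l\ge1$. Hence Lemma~\ref{lem:mom} gives
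\begin{equation}\label{eq:h}
\|h_l\|_{l,48}\lesssim D_l+D_l^2\lesssim r_l^2\,(D\wedge1).
\end{equation}

Both families of responsibilities sum to one, and their normalizing denominators cancel in a cross ratio. Thus
\[
w_i-w_i^*=\sum_{l\ne i}(w_iw_l^*-w_i^*w_l),\qquad\frac{w_iw_l^*}{w_i^*w_l}=e^{h_i-h_l}.
\]
Since $|x-y|\le(x+y)|\log(x/y)|$ for $x,y>0$, it follows that
\begin{equation}\label{eq:diff}
|w_i-w_i^*|\le\sum_{l\ne i}(w_iw_l^*+w_i^*w_l)\,(|h_i|+|h_l|).
\end{equation}

Let $u\in\R^{d+2}$ be a unit vector and $g=\ip{u}{\Psi_i}$, so that $\|g\|_{i,48}\lesssim1$ by Lemma~\ref{lem:mom}. Multiply \eqref{eq:diff} by $|g|$ and take expectations. Both $\theta$ and $\theta^*$ lie in $\B$, so Corollary~\ref{cor:pair} applies to each term, with the pair of functions $(gh_i,1)$ or $(g,h_l)$. Using \eqref{eq:fixed}, \eqref{eq:h} and $\|gh_i\|_{i,24}\le\|g\|_{i,48}\|h_i\|_{i,48}$, we obtain
\[
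\pi_i^*\,|\ip{u}{m_i-m^*}|\le(D\wedge1)\sum_{l\ne i}K\,(r_i\vee r_l)^2\,e^{-(r_i\vee r_l)^2/512}
\]
for a universal $K$. By \eqref{eq:absorb}, each summand is at most $\pmin^2/12$. There are fewer than $1/\pmin$ summands, so the sum is at most $\pi_i^*/12$. Taking the supremum over $u$ finishes the proof. \qed

\section{Proof for Finite-Sample EM}\label{app:fin}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $i$ and a unit vector $u\in\R^{d+2}$, and put $g=\ip{u}{\Psi_i}$. By \eqref{eq:absorb}, we have $\sum_j\pi_j^*e^{-r_{ij}^2/256}\le\pi_i^*+\pmin\le2\pi_i^*$. Apply Lemma~\ref{lem:key} to $|g|^p$, and then use Lemma~\ref{lem:mom} and $p^p\le e^pp!$. For a universal $K$ and all integers $p\ge2$,
\[
\E|w_ig|^p\le\sum_j\pi_j^*\,\E_j\bigl[w_i|g|^p\bigr]\le2\pi_i^*\,\|g\|_{i,12p}^p\le\frac{p!}2\,\pi_i^*K^p.
\]
So Fact~\ref{fact:bern} applies to $Y=w_ig$ with $\nu=\pi_i^*K^2$. With probability at least $1-e^{-x}$,
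\[
\ip{u}{\hat m_i-m_i}\le K\Bigl(\sqrt{\frac{2x}{n\pi_i^*}}+\frac x{n\pi_i^*}\Bigr).
\]
The unit sphere of $\R^{d+2}$ has a $1/2$-net of size at most $5^{d+2}$, and every vector $y$ satisfies $\|y\|\le2\max_u\ip uy$ with $u$ ranging over this net. Take $x=\log(5^{d+2}kT/\delta)$ and a union bound over the net and over $i$. Since $x/(n\pi_i^*)\lesssim\epsilon^2/C'$, the lemma holds for $C'$ large enough.
\end{proof}

\section{Proof for Section~\ref{sec:learn}}\label{app:init}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Put $\tau=\pmin/1000$ and $L=\sqrt{2\log(2k/\tau)}$. Then $4\le L\lesssim\sqrt{\log(1/\pmin)}$, so \eqref{eq:sep} gives $r_{ij}\ge20L$ for $i\ne j$. We use the Gaussian tail bound in the following form: $\N(\mu,\sigma^2I_d)$ gives mass at most $e^{-L^2/2}=\tau/(2k)$ to any halfspace at distance at least $L\sigma$ from $\mu$.

\medskip
\noindent\textbf{Matching the components.}
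We claim that for every $i$ there is an $l$ with
\begin{equation}\label{eq:match}
\sigma_l\le4\sigma_i^*\qquad\text{and}\qquad\|\mu_l-\mu_i^*\|\le6L\sigma_i^*.
\end{equation}
Suppose that this fails for some $i$. The class $\A$ is invariant under translation and scaling, so we may take $\mu_i^*=0$ and $\sigma_i^*=1$. Let $U$ be the set of directions $\mu/\|\mu\|$ of the nonzero means of $\G$ and $\G^*$, so that $|U|\le2k$. With $v=(4,0,\dots,0)$, define
\[
A=\{x:\ |x_1|\le2,\ \ip xu\le L\text{ for all }u\in U\},\qquad\psi=\one_A-\one_{A+v}-\one_{A-v}.
\]
The three sets belong to $\A$, so $\int\psi\,d\G^*-\int\psi\,d\G\le3\tau$. Moreover $|\psi|\le1$, and for each $u\in U$ the function $\psi$ vanishes outside the halfspace $\{\ip xu\le2L\}$. We integrate $\psi$ against each component of the two mixtures.
\begin{itemize}
\item \emph{The component $\phi_i^*$.} The sets $A\pm v$ are disjoint subsets of $\{|x_1|\ge2\}$, which has standard normal measure below $0.05$. The constraints from $U$ remove mass at most $\tau$ from $A$. Hence $\int\psi\phi_i^*\ge0.9-\tau$.
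\item \emph{The other true components, and the components of $\G$ with $\sigma_l\le4$.} Each has a mean $\mu$ and a scale $\sigma$ with $\|\mu\|\ge2L+L\sigma$. This follows from separation for the former and from the failure of \eqref{eq:match} for the latter. By the tail bound in the direction $\mu/\|\mu\|$, the integral has absolute value at most $\tau$.
\item \emph{The components of $\G$ with $\sigma_l>4$.} For every $x$,
\[
\phi_l(x+v)+\phi_l(x-v)=2e^{-8/\sigma_l^2}\cosh\Bigl(\frac{\ip{x-\mu_l}{v}}{\sigma_l^2}\Bigr)\phi_l(x)\ge\phi_l(x).
\]
Integrating over $A$ gives $\int\psi\phi_l\le0$.
\end{itemize}
Therefore $\int\psi\,d\G^*\ge0.9\pi_i^*-\tau$ and $\int\psi\,d\G\le\tau$. This forces $0.9\pi_i^*\le5\tau$, which is false, and the claim follows.

The balls with centers $\mu_i^*$ and radii $6L\sigma_i^*$ are disjoint, and $\G$ has $k$ components. So we may relabel them in such a way that \eqref{eq:match} holds with $l=i$ for every $i$.

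\medskip
\noindent\textbf{Comparing matched components.}
Let $V_1,\dots,V_k$ be the Voronoi cells of the true means. Each bisecting hyperplane that defines $V_j$ is at distance at least $10L\sigma_j^*$ from $\mu_j^*$. By \eqref{eq:match}, the point $\mu_j$ lies on the same side of it, at distance at least $4L\sigma_j^*\ge L\sigma_j$. So each of $\phi_j$ and $\phi_j^*$ has mass at most $\tau$ outside $V_j$.

For any basic set $Q$ it follows that $|\G(Q\cap V_i)-\pi_i\phi_i(Q)|\le\sum_j\pi_j\tau=\tau$, and likewise for $\G^*$. Since $Q\cap V_i\in\A$,
\[
|\pi_i\phi_i(Q)-\pi_i^*\phi_i^*(Q)|\le3\tau.
\]
Taking $Q=\R^d$ gives $|\pi_i-\pi_i^*|\le3\tau$. Hence $|a_i|\le1/2$, and $|\phi_i(Q)-\phi_i^*(Q)|\le6\tau/\pi_i^*\le0.006$ for every basic $Q$. The set $Q=\{\phi_i\ge\phi_i^*\}$ is basic, so
\[
\int\sqrt{\phi_i^*\phi_i}\ \ge\int\min\{\phi_i^*,\phi_i\}=1-\bigl(\phi_i(Q)-\phi_i^*(Q)\bigr)\ge0.994\ge e^{-1/100}.
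\]
Comparing this with \eqref{eq:bc} yields
\[
\frac{ds_i^2}{(2+s_i)^2}+\frac{\|b_i\|^2}{2+s_i}\le\frac1{25}.
\]
In particular $\sqrt d\,|s_i|\le(2+s_i)/5$, which forces $s_i\le1/2$. Then $\sqrt d\,|s_i|\le1/2$ and $\|b_i\|^2\le1/10$. Thus $D_i(\theta)\le1/2$ for every $i$.
\end{proof}

\end{document}
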